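\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\wG}{\omega_{\rm G}}
\newcommand{\wL}{\omega_{\rm L}}

\title{Sharp Stepsize Thresholds for Projected Gradient\\ on the Complementarity Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient tolerates stepsizes up to $2/L$ on a convex set, whereas
the general nonconvex theory stops at $1/L$. We determine the true limit on a
constant stepsize for least squares over the complementarity set. For positive
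definite linear complementarity problems it is exactly $8/(5L)$. Every smaller
stepsize gives global linear convergence, and every larger one below $2/L$
admits an attracting cycle on a symmetric $2\times2$ problem. This value is one
point on a curve that we compute in full. For generalized absolute value
equations the limit rises from $8/(5L)$ to $2/L$ as $\|A^{-1}B\|$ falls from one
to zero. For nonmonotone systems it falls from $8/(5L)$ to $1/L$ as the handicap
grows. The proofs combine a two-step energy with a sharp inequality for pairs of
projections.
\end{abstract}

\section{Introduction}

A linear system with complementarity constraints can be solved by descending on
its squared residual while keeping the constraints exact. Xiao, Zhang and Zhong
\cite{xzz} develop this approach for the model
\begin{equation}\label{eq:model}
 \min_{y=(u,v)\in\CC}\Phi(y):=\tfrac12\|Pu+Qv-c\|^2,
 \qquad
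 \CC:=\{(u,v)\in\R^n_+\times\R^n_+:u\odot v=0\},
\end{equation}
with $P,Q\in\R^{m\times n}$. Their convergence theory for projected gradient
assumes stepsizes below $1/L$, where $L=\|[P,Q]\|^2$. Each face of $\CC$ is
convex, however, and on a single face any stepsize below $2/L$ is safe. Only
jumps between faces can destroy convergence in the intermediate range. We ask:
\emph{how long can the step be?} Two problem classes guide the answer.

\begin{example}[GAVE]
The generalized absolute value equation $Ax-B|x|=b$ corresponds to
$(u,v)=(x^+,x^-)$, $P=A-B$, $Q=-A-B$ and $c=b$. It is linear when $B=0$, so one
expects the limit to approach $2/L$ as $B$ becomes small relative to $A$.
\end{example}

\begin{example}[LCP]
The linear complementarity problem $0\le u\perp v=Mu-b\ge0$ corresponds to
$P=M$, $Q=-I$ and $c=b$. Take
\[
 M=\frac13\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad b=(-2,-2),
\]
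so that $L=2$. With stepsize $1.8/L$, the gradient step from $u=(2,0)$,
$v=(0,3)$ gives $(-\tfrac12,2)$, $(3,\tfrac32)$. Its projection is $u=(0,2)$,
$v=(3,0)$, and by symmetry the method cycles. Thus the convex limit fails even
for a symmetric positive definite M-matrix.
\end{example}

\subsection{Related work}

The limit $2/L$ for convex sets is classical \cite{lp}. For arbitrary closed
sets, the descent lemma gives the limit $1/L$ \cite{abs,be}. Intermediate limits
are known for weakly convex regularizers \cite{bayram}, but the indicator of
$\CC$ is not weakly convex. Line searches and adaptive rules, as in \cite{kkl},
avoid the question by changing the step.

On the complementarity set, Alcantara, Chen and Tam \cite{act} study alternating
projections, which is a projected-gradient method with stepsize $1/L$.
Alcantara and Lee \cite{al} prove global convergence of projection methods for
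P-matrix LCPs. The paper \cite{xzz} adds a rank condition for rectangular
systems and a refinement with finite termination. These are the closest results
to ours, and none of them allows a constant stepsize above $1/L$. We know of no
earlier global result for \eqref{eq:model} in that range.

We use three ideas from elsewhere. The first is a symmetric energy of two
consecutive iterates. It was used to show that symmetric threshold and neural
networks have periods at most two \cite{gfp,pt,mw}. The second is the class
$P_*(\kappa)$ from interior-point theory \cite{kmny}. The least admissible
$\kappa$ is called the handicap, and it is finite exactly for sufficient
matrices \cite{valiaho}; see \cite{nv,mvv} for recent complexity results. The
third is to build counterexamples by prescribing a cycle and then fitting the
problem data, as in \cite{gdt}.

\subsection{Contributions}

\begin{itemize}
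\item We prove global linear convergence whenever the constant stepsize $\alpha$
satisfies $\alpha L<\omega_*$, with $\omega_*$ as in Table~\ref{tab}
(Theorem~\ref{thm:main}). The rate is independent of the dimension, and no
boundedness assumption is needed.
\item We show that every one of these thresholds is exact. Above it, a system of
order two or four has an attracting cycle (Theorem~\ref{thm:sharp}).
\item We show that the constant $1$ in the stepsize assumption of \cite{xzz}
cannot be increased uniformly over P-matrix LCPs, although each individual such
problem tolerates a constant step longer than $1/L$.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{ccccccc}
\toprule
&$\gamma\to0$&$\gamma=0.1$&$\gamma=0.5$&$\gamma=1$ or $\kappa=0$&$\kappa=3/2$&$\kappa\to\infty$\\
\midrule
$\omega_*$&$2$&$1.891\ldots$&$1.732\ldots$&$8/5$&$4/3$&$1$\\
\bottomrule
\end{tabular}
\caption{Exact limits on $\alpha L$ in terms of a bound $\gamma$ on
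$\|A^{-1}B\|$ or a bound $\kappa$ on the handicap. The formulas are in
Definition~\ref{def:thresholds}.}\label{tab}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} defines the matrix classes and their thresholds, and
Section~\ref{sec:alg} states the iteration. Section~\ref{sec:conv} proves
convergence below the thresholds. Section~\ref{sec:sharp} constructs cycles
above them, and Section~\ref{sec:end} records what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, and $t^\pm:=\max\{\pm t,0\}$. As in \cite{xzz},
put $H:=[P,Q]$, $L:=\|H\|^2$, $r(y):=Hy-c$ and
$\mathcal S:=\{y\in\CC:r(y)=0\}$. We view a vector $(p,q)\in\R^{2n}$ as $n$
pairs $(p_i,q_i)$. The set-valued projection $\Pi_\CC$ acts on each pair
separately. It may send $(z_1,z_2)$ to $(z_1^+,0)$ if $z_1^+\ge z_2^+$, and to
$(0,z_2^+)$ if $z_2^+\ge z_1^+$.

The regularity modulus of \cite{xzz} is
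\[
 \mu_C:=\min_\Theta\sigma_{\min}(C_\Theta),\qquad C_\Theta:=P\Theta-Q(I-\Theta),
\]
where $\Theta$ runs over diagonal matrices with entries in $[0,1]$. If
$(p,q)=H^\top x$, then the $i$th entry of $C_\Theta^\top x$ runs over the segment
between $p_i$ and $-q_i$. Hence, for $m\le n$,
\begin{equation}\label{eq:regular}
 \mu_C>0\iff\text{every $x\ne0$ has an index $i$ with }(P^\top x)_i(Q^\top x)_i<0.
\end{equation}
For an LCP this says that $M$ is a P-matrix. The next two conditions quantify
the sign property in \eqref{eq:regular}.

\begin{definition}
Let $0<\gamma\le1$ and $\kappa\ge0$. The system satisfies $({\rm G}_\gamma)$ if
\[
 \|p+q\|\le\gamma\|p-q\|\qquad\text{for all }(p,q)\in\Range(H^\top),
\]
and it satisfies $({\rm L}_\kappa)$ if
\[
 \sum_i(p_iq_i)^+\le(1+4\kappa)\sum_i(p_iq_i)^-
 \qquad\text{for all }(p,q)\in\Range(H^\top).
\]
\end{definition}

For a GAVE, $({\rm G}_\gamma)$ means $BB^\top\preceq\gamma^2AA^\top$, which is
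$\|A^{-1}B\|\le\gamma$ when $A$ is invertible. For an LCP, $({\rm L}_\kappa)$
means $M^\top\in P_*(\kappa)$. Conditions $({\rm G}_1)$ and $({\rm L}_0)$ both
say $p^\top q\le0$, and we call such systems \emph{monotone}. The classes
therefore form one increasing chain. By \eqref{eq:regular} and compactness,
every system with $m\le n$ and $\mu_C>0$ satisfies $({\rm L}_\kappa)$ for some
$\kappa$.

Both conditions can be written as
\begin{equation}\label{eq:Psi}
 \Psi(p,q):=\sum_i\psi(p_i,q_i)\le0\quad\text{on }\Range(H^\top).
\end{equation}
For $({\rm L}_\kappa)$ we take $\psi(a,b):=\min\{ab,(1+4\kappa)ab\}$. For
$({\rm G}_\gamma)$ we take $\psi=\phi_\theta$, where
\[
 \theta:=\frac{1-\gamma}{1+\gamma},\qquad
 \phi_\theta(a,b):=(a+\theta b)(b+\theta a)
 =\frac{(a+b)^2-\gamma^2(a-b)^2}{(1+\gamma)^2}.
\]

\begin{definition}\label{def:thresholds}
(i) With $\theta$ as above and $1/0:=\infty$, set
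\[
 \ell:=2+\theta,\qquad
 \xi:=\min\Bigl\{\theta+\sqrt{1+\theta^2},\,\frac1\theta\Bigr\},\qquad
 \wG(\gamma):=\frac{2\ell(1+\xi^2)}{\ell(1+\xi^2)+\xi-\theta}.
\]
(ii) For $\beta\in[\frac25,1)$, set
\[
 \tau:=\sqrt{1+2\beta-\frac{(2+\beta)^2}{8\beta}},\qquad
 \lambda_+:=2+\beta+2\tau,\qquad
 \lambda_-:=\begin{cases}2+\beta-2\tau,&\beta\le\frac23,\\
 2-2\beta,&\beta\ge\frac23.\end{cases}
\]
Then $\wL(\kappa):=2-\beta$, where $\beta$ solves
$\lambda_+=(1+4\kappa)\lambda_-$.
\end{definition}

In (i) we have $1\le\xi\le\sqrt3$, with $\xi=1/\theta$ exactly when
$\theta\ge1/\sqrt3$. The function $\wG$ is continuous, is less than $2$, and
tends to $2$ as $\gamma\to0$.

In (ii), $\tau^2=\frac{15}8\beta+\frac12-\frac1{2\beta}$ has derivative greater
than $\frac{15}8$. It equals $0$ at $\beta=\frac25$ and $1$ at $\beta=\frac23$.
So $\lambda_+$ increases, $\lambda_-$ decreases to $0$, and their ratio
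increases continuously from $1$ to $\infty$. Thus $\wL$ is well defined, and
\[
 \wG(1)=\wL(0)=\frac85,\qquad
 \wL(\kappa)=1+\frac{6+\sqrt{30}}{16\kappa}+O(\kappa^{-2})\quad(\kappa\to\infty).
\]
Below, $\omega_*$ denotes $\wG(\gamma)$ or $\wL(\kappa)$, according to the
condition in force.

\section{Algorithmic Framework}\label{sec:alg}

Fix $\alpha>0$ and $y^0\in\CC$. We study
\begin{equation}\label{eq:pg}
 y^{k+1}\in\Pi_\CC\bigl(T(y^k)\bigr),\qquad T(y):=y-\alpha H^\top r(y),
\end{equation}
with ties broken arbitrarily. A point with $y\in\Pi_\CC(T(y))$ is called
\emph{$\alpha$-projected stationary}. The iteration covers two other methods.

First, suppose that $H$ has full row rank, and multiply the equations by
$(HH^\top)^{-1/2}$. This preserves \eqref{eq:regular} and \eqref{eq:Psi} and
makes $L=1$. Iteration \eqref{eq:pg} becomes relaxed alternating projections,
\begin{equation}\label{eq:map}
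 y^{k+1}\in\Pi_\CC\bigl((1-\alpha)y^k+\alpha\Pi_{\mathcal A}(y^k)\bigr),
 \qquad\mathcal A:=\{y:Hy=c\}.
\end{equation}

Second, the undamped refinement of \cite{xzz} solves $Hy=c$ on the span of the
current face and accepts the result if it lies in $\CC$. An accepted point is a
solution. Until then, the refined method generates the sequence \eqref{eq:pg}.

\section{Convergence Analysis}\label{sec:conv}

For $\alpha>1/L$ the objective may increase. We first replace it by an energy
that is nonincreasing for all $\alpha<2/L$ but can stall on a cycle of length
two. We then prove an inequality that excludes such cycles when
$\alpha L<\omega_*$. Applying it to approximate cycles gives the rate.

\subsection{A two-step energy}

Define
\[
 E(y,y'):=\|y-y'\|^2+2\alpha\langle r(y),r(y')\rangle,\qquad
 E_k:=E(y^k,y^{k+1}),\qquad\varepsilon_k:=E_k-E_{k+1}.
\]

\begin{lemma}\label{lem:energy}
The iterates satisfy
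\begin{gather}
 \varepsilon_k=\|y^k-T(y^{k+1})\|^2-\dist^2(T(y^{k+1}),\CC)\ge0,\label{eq:gap}\\
 \Bigl(1-\frac{\alpha L}2\Bigr)\|y^k-y^{k+1}\|^2
 +\frac\alpha2\|r(y^k)+r(y^{k+1})\|^2
 \le E_k\le2\alpha\|r(y^k)\|^2.\label{eq:Ebounds}
\end{gather}
\end{lemma}

\begin{proof}
The difference $E(y,y')-\|y'-T(y)\|^2$ does not depend on $y'$. Hence $y^{k+1}$
minimizes $E(y^k,\cdot)$ over $\CC$, and $E_k\le E(y^k,y^k)$ is the upper bound.
By symmetry, $\varepsilon_k=E(y^{k+1},y^k)-E(y^{k+1},y^{k+2})$, which is
\eqref{eq:gap}. The lower bound follows from
$4\langle r(y),r(y')\rangle=\|r(y)+r(y')\|^2-\|H(y-y')\|^2$.
\end{proof}

\begin{proposition}
If $\alpha L<2$, then for every accumulation point $y$ of \eqref{eq:pg} there is
$y'\in\Pi_\CC(T(y))$ with $y\in\Pi_\CC(T(y'))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy}, $\varepsilon_k\to0$ and the steps are bounded. Take a
subsequence with $(y^k,y^{k+1})\to(y,y')$ and pass to the limit in
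\eqref{eq:pg} and \eqref{eq:gap}.
\end{proof}

Near a tie, $\varepsilon_k$ can be small while $y^{k+2}$ is far from $y^k$. The
following lemma shows that $y^k$ is nevertheless close to an exact projection of
a point near $T(y^{k+1})$.

\begin{lemma}\label{lem:approx}
For $y\in\CC$ and $z\in\R^{2n}$ there are $\tilde z$ and
$\tilde y\in\Pi_\CC(\tilde z)$ such that
\[
 \|\tilde y-y\|^2+\|\tilde z-z\|^2\le\|y-z\|^2-\dist^2(z,\CC).
\]
\end{lemma}

\begin{proof}
By separability and symmetry, let $n=1$ and $y=(u,0)$. Put $\tilde y=(z_1^+,0)$
and $\tilde z=(z_1,\min\{z_2,z_1^+\})$, so that $\tilde y\in\Pi_\CC(\tilde z)$.
Since $\tilde y$ is the projection of $z$ onto a half-line containing $y$, we
have $\|y-z\|^2-\|\tilde y-z\|^2\ge\|\tilde y-y\|^2$. Moreover,
\[
 \|\tilde y-z\|^2-\dist^2(z,\CC)=\bigl((z_2^+)^2-(z_1^+)^2\bigr)^+
 \ge\bigl((z_2-z_1^+)^+\bigr)^2=\|\tilde z-z\|^2.
\]
Add the two inequalities.
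\end{proof}

\subsection{An inequality for two projections}

Call $(d,\Delta,\Sigma)$ a \emph{projection triple} if, for some
$y\in\Pi_\CC(z)$ and $y'\in\Pi_\CC(z')$,
\[
 d=y-y',\qquad\Delta=d+z-z',\qquad\Sigma=(z-y)+(z'-y').
\]
Adding $\|y-z\|^2\le\|y'-z\|^2$ and $\|y'-z'\|^2\le\|y-z'\|^2$ gives
\begin{equation}\label{eq:mono}
 \|d\|^2\le\langle d,\Delta\rangle.
\end{equation}
On a cycle of length two we have $z=T(y')$ and $z'=T(y)$. Then
$\Delta=\alpha H^\top Hd$ and $\Sigma=-\alpha H^\top(r(y)+r(y'))$, so
\eqref{eq:Psi} applies to both vectors.

The essential case is a single pair that changes axis, with $y=(u,0)$,
$z=(u,t)$, $y'=(0,v)$ and $z'=(s,v)$. Here $s\le v$, $t\le u$, and
\begin{equation}\label{eq:flip}
 d=(u,-v),\qquad\Delta=(2u-s,\,t-2v),\qquad\Sigma=(s,t).
\end{equation}
The next lemma reduces the desired inequality to this case with $s=v$.

\begin{lemma}\label{lem:reduce}
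Let $n=1$, $\omega>0$, $\theta\in[0,1)$ and $\lambda,\lambda'\ge0$. Define
\begin{align*}
 F&:=\|\Delta\|^2-\omega\langle d,\Delta\rangle
   +\lambda\phi_\theta(\Sigma)+\lambda'\phi_\theta(\Delta),\\
 N(\Delta)&:=\|\Delta\|^2-\tfrac\omega2\Delta_1^2+\lambda'\phi_\theta(\Delta).
\end{align*}
Suppose that $N$ is positive semidefinite, and that $F\ge0$ on \eqref{eq:flip}
for all real $u,v,s,t$ with $s=v$, $t\le u$ and $u+v\ge0$. Then $F\ge0$ on all
projection triples.
\end{lemma}

\begin{proof}
Consider first \eqref{eq:flip} with $u,v\ge0$, $s\le v$ and $t\le u$. Move
$(u,v,s,t)$ along the direction $(1,-1,2,-2)$. This fixes $\Delta$ and $u+v$, and
$F$ is concave along the line because $\phi_\theta(2,-2)<0$. The constraints
$s\le v$ and $t\le u$ cut out a bounded segment, so the minimum of $F$ on it
occurs where $s=v$ or $t=u$. Since $F$ is invariant under
$(u,v,s,t)\mapsto(v,u,t,s)$, the hypothesis gives $F\ge0$.

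The function $F$ is unchanged if we exchange the two axes or the two
projections. Three cases therefore remain.

If $y$ and $y'$ are nonzero points of the first axis, then $d=(\Delta_1/2,0)$
and $\Sigma_1=0$. Hence $F\ge N(\Delta)\ge0$.

If $y=y'=0$, then $d=0$ and $\Sigma\le0$. Again $F\ge N(\Delta)\ge0$.

Finally, let $y=(u,0)\ne0$ and $y'=0$. Then $z=(u,t)$ with $t\le u$, and
$z'=(s,h)\le0$. Thus $\Delta=(2u-s,t-h)$ and $\Sigma=(s,t+h)$. If $t+h\le0$, then
$\phi_\theta(\Sigma)\ge0$ and $\langle d,\Delta\rangle=u\Delta_1\le\Delta_1^2/2$,
so $F\ge N(\Delta)\ge0$. If $t+h>0$, lower $\Delta_2$ from $t-h$ to $t+h$. This
does not increase $F$, because $\Delta$ stays nonnegative and $d_2=0$. The result
is \eqref{eq:flip} for the quadruple $(u,0,s,t+h)$, which was treated above.
\end{proof}

\begin{proposition}\label{prop:key}
For either choice of $(\psi,\omega_*)$ there are $\lambda>0$ and $\lambda'\ge0$,
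depending only on $\gamma$ or $\kappa$, such that every projection triple
satisfies
\begin{equation}\label{eq:key}
 \omega_*\langle d,\Delta\rangle\le\|\Delta\|^2+\lambda\Psi(\Sigma)+\lambda'\Psi(\Delta).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat $n=1$ and sum over the pairs. We apply
Lemma~\ref{lem:reduce} with $\omega=\omega_*$.

\emph{Condition $({\rm L}_\kappa)$.} Take $\theta=\lambda'=0$, so that $N$ is
positive semidefinite. With $\omega=2-\beta$ and $s=v$,
\begin{align}
 F&=2\beta u^2-(2+\beta)uv+(1+2\beta)v^2+t^2-(2+\beta-\lambda)vt\notag\\
 &=2\beta\Bigl(u-\frac{2+\beta}{4\beta}v\Bigr)^2
 +\Bigl(t-\frac{2+\beta-\lambda}2v\Bigr)^2
 +\Bigl(\tau^2-\frac{(2+\beta-\lambda)^2}4\Bigr)v^2.\label{eq:sos1}
\end{align}
This is nonnegative for $\lambda=2+\beta\pm2\tau$. If $\frac23\le\beta<1$ and
$\lambda=2-2\beta$, put $h=u-t\ge0$. Then
\begin{equation}\label{eq:sos2}
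 F=\Bigl(h-\frac{3\beta+2}4(u-v)\Bigr)^2
 +\Bigl(1+2\beta-\frac{(3\beta+2)^2}{16}\Bigr)(u-v)^2
 +\frac{3\beta-2}2\,h(u+v),
\end{equation}
and all three terms are nonnegative. So $F\ge0$ on all projection triples, both
for $\lambda=\lambda_-$ and for $\lambda=\lambda_+$. Since
$\lambda_-\psi(\Sigma)=\min\{\lambda_-\Sigma_1\Sigma_2,\lambda_+\Sigma_1\Sigma_2\}$,
inequality \eqref{eq:key} holds with $\lambda=\lambda_-$.

\emph{Condition $({\rm G}_\gamma)$.} The derivative of
$g(X):=2(X^2+\ell^2)/(X^2+X+2\ell)$ has the sign of $X^2-2\ell\theta X-\ell^2$.
Hence the minimum of $g$ over $0\le X\le\ell/\theta$ is $g(\ell\xi)=\omega$. The
polynomial $X^2+\ell^2-\frac\omega2(X^2+X+2\ell)$ is therefore nonnegative on
that interval and vanishes at $\ell\xi$. Its derivative there is $-h$, where
\[
 h:=\tfrac\omega2-(2-\omega)\ell\xi.
\]
It follows that $0\le h<1$, and that $h=0$ unless $\xi=1/\theta$. Set
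\[
 \lambda':=\frac h{\ell(1-\theta^2)},\qquad
 \lambda:=\frac{2\ell-\omega-h\xi}{1-\theta^2}.
\]
Then $\lambda>0$, since $2\ell\ge4$, $\omega<2$ and $h\xi<\sqrt3$.

The matrix of $N$ has positive diagonal, and its determinant is at least
\[
 \lambda'\theta(1+\lambda'\theta)-\tfrac14\lambda'^2(1+\theta^2)^2
 =\lambda'\bigl(\theta-\tfrac14\lambda'(1-\theta^2)^2\bigr)
 \ge\lambda'\bigl(\theta-\tfrac18\bigr).
\]
This is nonnegative because $\lambda'>0$ forces $\theta\ge1/\sqrt3$. So $N$ is
positive semidefinite.

For $s=v$, put $X=2u-v$ and $Y=2v-t$. Then
\[
 F=N(X,-Y)-\omega v\bigl(\tfrac12X+Y\bigr)+\lambda\phi_\theta(v,2v-Y),
\]
which is convex in $(X,Y)$ for fixed $v$. At $(X,Y,v)=(\ell\xi,\ell,1)$ we have
$\phi_\theta(\Sigma)=\phi_\theta(1,-\theta)=0$ and
$\lambda'\phi_\theta(\Delta)=0$. Thus $F=0$ there, because $g(\ell\xi)=\omega$.
At the same point,
\[
 \partial_XF=-h+\lambda'\ell(1-\theta^2)=0,\qquad
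 \partial_YF=2\ell-\omega-h\xi-\lambda(1-\theta^2)=0.
\]
Since $F$ is a quadratic form, for every $v$ the point $(X,Y)=v(\ell\xi,\ell)$ is
a minimizer with value zero. Lemma~\ref{lem:reduce} now gives \eqref{eq:key}.
\end{proof}

\subsection{Global and linear convergence}

The last ingredient is a quantitative form of the selector argument in
\cite[Theorem~4]{xzz}.

\begin{lemma}\label{lem:residual}
If $m\le n$, then $\alpha\mu_C\|r(y^k)\|\le\|y^{k+1}-y^k\|$.
\end{lemma}

\begin{proof}
Let $(p,q)=\alpha H^\top r(y^k)$. If $u_i^{k+1}>0$, then $p_i=u_i^k-u_i^{k+1}$,
and we take $\Theta_{ii}=1$. If $v_i^{k+1}>0$, then $q_i=v_i^k-v_i^{k+1}$, and we
take $\Theta_{ii}=0$. Otherwise $p_i\ge u_i^k\ge0$ and $q_i\ge v_i^k\ge0$, and we
choose $\Theta_{ii}\in[0,1]$ with $\Theta_{ii}p_i=(1-\Theta_{ii})q_i$. Then
$\alpha\|C_\Theta^\top r(y^k)\|\le\|y^{k+1}-y^k\|$.
\end{proof}

\begin{theorem}\label{thm:main}
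Suppose that $({\rm G}_\gamma)$ or $({\rm L}_\kappa)$ holds and that
$0<\alpha L<\omega_*$. Let $c$ and $y^0\in\CC$ be arbitrary.
\begin{enumerate}
\item[(i)] We have $\|y^{k+1}-y^k\|\to0$, and every accumulation point is
$\alpha$-projected stationary.
\item[(ii)] If $m\le n$ and $\mu_C>0$, then $y^k$ converges R-linearly to a point
of $\mathcal S$, and
\[
 \Phi(y^k)\le K\Bigl(1-\frac{(\alpha\mu_C^2)^\nu}K\Bigr)^k\Phi(y^0).
\]
Here $\nu=1$ under $({\rm G}_\gamma)$ with $\gamma<1$, and $\nu=2$ otherwise. The
constant $K$ depends only on $\alpha L$ and on $\gamma$ or $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $K$ may grow from line to line, with the stated dependence. Fix
$k$ and put
\begin{gather*}
 d_0:=y^k-y^{k+1},\qquad\Delta_0:=\alpha H^\top Hd_0,\qquad
 \Sigma_0:=-\alpha H^\top\bigl(r(y^k)+r(y^{k+1})\bigr),\\
 R:=\|d_0\|+\|\Sigma_0\|+\sqrt{\varepsilon_k}.
\end{gather*}
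Apply Lemma~\ref{lem:approx} to $y^k$ and $T(y^{k+1})$. Let $(d,\Delta,\Sigma)$
be the triple formed from $\tilde y\in\Pi_\CC(\tilde z)$ and
$y^{k+1}\in\Pi_\CC(T(y^k))$. By \eqref{eq:gap}, its members differ from
$d_0,\Delta_0,\Sigma_0$ by at most $\sqrt{2\varepsilon_k}$ each. In particular,
all six vectors have norm at most $KR$. The Cauchy--Schwarz inequality gives
\[
 |\Psi(a)-\Psi(a')|\le K(\|a\|+\|a'\|)\|a-a'\|\qquad(a,a'\in\R^{2n}).
\]
Therefore \eqref{eq:mono} and \eqref{eq:key} hold for $(d_0,\Delta_0,\Sigma_0)$
up to an error $KR\sqrt{\varepsilon_k}$.

We have $\|\Delta_0\|^2\le\alpha L\langle d_0,\Delta_0\rangle$, and
\eqref{eq:Psi} gives $\Psi(\Delta_0)\le0$ and $\Psi(\Sigma_0)\le0$. Hence
\[
 (\omega_*-\alpha L)\langle d_0,\Delta_0\rangle+\lambda|\Psi(\Sigma_0)|
 \le KR\sqrt{\varepsilon_k}.
\]
Combining this with the approximate form of \eqref{eq:mono} yields
\begin{equation}\label{eq:master}
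 \|d_0\|^2+|\Psi(\Sigma_0)|\le KR\sqrt{\varepsilon_k}.
\end{equation}
By \eqref{eq:Ebounds} and $\varepsilon_k\le E_k$, we have $R^2\le KE_k$. Thus
\begin{equation}\label{eq:decrease}
 \|y^{k+1}-y^k\|^4\le KE_k\varepsilon_k.
\end{equation}
Since $E_k\le E_0$ and $\sum_k\varepsilon_k\le E_0$, the steps tend to zero. The
graph of $\Pi_\CC$ is closed, so (i) follows.

Under $({\rm G}_\gamma)$ with $\gamma<1$, we can improve \eqref{eq:decrease}.
Run the argument with some $\gamma'\in(\gamma,1)$ for which
$\alpha L<\wG(\gamma')$. On $\Range(H^\top)$ we have $\|(p,q)\|\le\|p-q\|$, so the
corresponding function $\Psi$ satisfies
$\Psi(\Sigma_0)\le-\frac14(\gamma'^2-\gamma^2)\|\Sigma_0\|^2$. Then
\eqref{eq:master} gives $R^2\le KR\sqrt{\varepsilon_k}$, and hence
\begin{equation}\label{eq:decrease2}
 \|y^{k+1}-y^k\|^2\le K\varepsilon_k.
\end{equation}

For (ii), inequality \eqref{eq:Ebounds} and Lemma~\ref{lem:residual} give
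$\alpha\mu_C^2E_k\le2\|y^{k+1}-y^k\|^2$. With \eqref{eq:decrease} or
\eqref{eq:decrease2}, this yields $\varepsilon_k\ge(\alpha\mu_C^2)^\nu E_k/K$. So
$E_k$ decays geometrically. By \eqref{eq:Ebounds}, $E_0\le4\alpha\Phi(y^0)$,
while $\alpha\Phi(y^k)$ and $\|y^{k+1}-y^k\|^2$ are at most $KE_k$. This proves
the rate. It also shows that $y^k$ converges R-linearly, and its limit has zero
residual.
\end{proof}

\begin{corollary}\label{cor:apps}
Iteration \eqref{eq:pg} converges linearly to a solution from every starting
point in each of the following cases:
\begin{enumerate}
\item[(i)] a GAVE with $m\le n$, $\sigma_{\min}(A)>0$,
$\|B\|\le\gamma\sigma_{\min}(A)$, $0<\gamma<1$ and $\alpha L<\wG(\gamma)$;
\item[(ii)] an LCP with $M+M^\top\succ0$ and $\alpha L<8/5$;
\item[(iii)] an LCP with a P-matrix $M$, $M^\top\in P_*(\kappa)$ and
$\alpha L<\wL(\kappa)$.
\end{enumerate}
The same holds for \eqref{eq:map} with $\alpha$ in place of $\alpha L$. If $m=n$,
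the refinement of \cite{xzz} returns the solution at every sufficiently late
iteration.
\end{corollary}

\begin{proof}
In each case \eqref{eq:regular} holds, so Theorem~\ref{thm:main} applies. There
are finitely many faces and they are closed. For large $k$, every face
containing $y^k$ therefore contains the limit. If $m=n$, then $\mu_C>0$ makes $H$
injective on the span of that face, so the refinement returns the limit.
\end{proof}

\begin{remark}
Let $m=n$ and let the solution be strictly complementary, with active matrix
$C_\Theta$. Locally the iteration contracts by the factor
$\max_i|1-\alpha\sigma_i(C_\Theta)^2|$. When $C_\Theta$ is ill conditioned, the
asymptotic iteration count is nearly proportional to $1/\alpha$. On monotone
problems the longer step thus saves a factor of up to $8/5$. We do not claim a
better worst-case global rate than for short steps.
\end{remark}

\section{Sharpness of the Thresholds}\label{sec:sharp}

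An \emph{attracting cycle} is a pair of distinct points that \eqref{eq:pg}
exchanges, with unique projections, and that attracts all nearby starting points
in $\CC$. Neither point is a solution, since solutions are fixed. Such a failure
cannot be removed by a tie-breaking rule or by a small change of $y^0$.

We build cycles from two copies of \eqref{eq:flip} in opposite phase. Let
$u,v,s,t\in\R^J$ satisfy
\begin{equation}\label{eq:strict}
 u>t^+,\qquad v>s^+,
\end{equation}
and define $d_j,\Delta_j,\Sigma_j\in\R^2$ by \eqref{eq:flip}. Take $n=2J$ pairs,
indexed by $(j,\pm)$. Let $\bar d,\bar\Delta,\bar\Sigma\in\R^{2n}$ have the pairs
$\pm d_j$, $\pm\Delta_j$ and $\Sigma_j$, respectively, at position $(j,\pm)$.

\begin{lemma}\label{lem:cycle}
Suppose that $m=n$, $\mu_C>0$, $\alpha L<2$, and
\begin{equation}\label{eq:fit}
 \alpha H^\top H\bar d=\bar\Delta,\qquad\bar\Sigma\in\Range(H^\top).
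\end{equation}
Then \eqref{eq:pg} has an attracting cycle for some $c$.
\end{lemma}

\begin{proof}
Let $y$ have the pair $(u_j,0)$ at $(j,+)$ and the pair $(0,v_j)$ at $(j,-)$. Let
$y'$ have them exchanged, so that $y-y'=\bar d$. Choose $c$ such that
$\alpha H^\top(r(y)+r(y'))=-\bar\Sigma$. Then
$T(y)=y-\frac12(\bar\Delta-\bar\Sigma)$ has the pair $(s_j,v_j)$ at $(j,+)$ and
the pair $(u_j,t_j)$ at $(j,-)$. By \eqref{eq:strict}, its unique projection is
$y'$. In the same way, $T(y')$ projects to $y$.

Near either point, the iteration on $\CC$ is affine. Its linear part is
$I-\alpha H^\top H$ followed by a coordinate projection. For $x$ in the span of a
face,
\[
 \|(I-\alpha H^\top H)x\|^2\le\|x\|^2-\alpha(2-\alpha L)\|Hx\|^2
 \le\bigl(1-\alpha(2-\alpha L)\mu_C^2\bigr)\|x\|^2.
\]
So both steps are local contractions.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\omega<2$. In each of the following cases there is a square system of the
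stated type, with $\mu_C>0$, on which \eqref{eq:pg} with $\alpha=\omega/L$ has an
attracting cycle.
\begin{enumerate}
\item[(i)] If $0<\gamma<1$ and $\omega>\wG(\gamma)$: a GAVE of order two with
$\|B\|=\gamma\sigma_{\min}(A)$ and $HH^\top=I$.
\item[(ii)] If $\kappa\ge0$ and $\omega>\wL(\kappa)$: a system of order four
satisfying $({\rm L}_\kappa)$.
\item[(iii)] If $\omega>8/5$: an LCP of order two with a symmetric positive
definite M-matrix.
\item[(iv)] If $\omega>1$: an LCP with a P-matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we verify the hypotheses of Lemma~\ref{lem:cycle}.

(i) Take $J=1$. For $a\in(0,1)$, let
\[
 (u,v,s,t)=\bigl(\tfrac12(\ell\xi+a),\ \tfrac12(\ell-a\theta),\ a,\ -a\theta\bigr).
\]
Then \eqref{eq:strict} holds, $\Delta=\ell(\xi,-1)$, and
\[
 \frac{\|\Delta\|^2}{\langle d,\Delta\rangle}
 =\frac{2\ell(1+\xi^2)}{\ell(1+\xi^2)+a(\xi-\theta)}.
\]
This ratio takes every value in $(\wG(\gamma),2)$, and we choose $a$ to make it
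$\omega$. Let $H$ have the rows $\bar\Delta/\|\bar\Delta\|$ and
$\bar\Sigma/\|\bar\Sigma\|$. Since $\bar\Sigma$ is orthogonal to $\bar\Delta$ and
$\bar d$, we get $HH^\top=I$, and \eqref{eq:fit} holds with $\alpha=\omega$.

Both $A=\frac12(P-Q)$ and $B=-\frac12(P+Q)$ have orthogonal rows. Their row norms
$a_i$ and $b_i$ satisfy
\[
 a_i^2+b_i^2=\frac12,\qquad
 \frac{b_1}{a_1}=\frac{\xi-1}{\xi+1}\le\frac{1-\theta}{1+\theta}=\frac{b_2}{a_2}=\gamma.
\]
Hence $\|B\|=b_2=\gamma a_2=\gamma\sigma_{\min}(A)$, which also gives $\mu_C>0$.

(ii) Let $\varrho=1+4\kappa$, let $\beta,\tau,\lambda_\pm$ be the values that
define $\wL(\kappa)$, and put $u_*=(2+\beta)/(4\beta)>\frac34$. Take $J=2$ and
\[
 (u_1,v_1,s_1,t_1)=\begin{cases}
 \sqrt\varrho\,(u_*,1,1,\tau),&\beta\le\frac23,\\
 \sqrt{\varrho\tau}\,(1,1,1,1),&\beta>\frac23,\end{cases}
 \qquad(u_2,v_2,s_2,t_2)=(u_*,1,1,-\tau).
\]
We have $s\le v$ and $t\le u$, because $\tau\le1\le u_*$ when $\beta\le\frac23$.
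Each $\Delta_j$ has entries of opposite signs, and $s_1t_1+\varrho s_2t_2=0$. By
\eqref{eq:sos1} and \eqref{eq:sos2}, $F$ vanishes on the first quadruple for
$\lambda=\lambda_-$ and on the second for $\lambda=\lambda_+=\varrho\lambda_-$.
Adding these two equalities gives
$\|\bar\Delta\|^2=\wL(\kappa)\langle\bar d,\bar\Delta\rangle$.

Replace $s_j$ by $(1-\epsilon)s_j$ and $t_j$ by $t_j-\epsilon$. For small
$\epsilon>0$, condition \eqref{eq:strict} holds, the signs in $\Delta_j$ persist,
and
\[
 s_1t_1+\varrho s_2t_2<0,\qquad
 \|\bar\Delta\|^2<\omega\langle\bar d,\bar\Delta\rangle.
\]
The quadratic form
$W(p,q):=\sum_\pm(p_{1,\pm}q_{1,\pm}+\varrho\,p_{2,\pm}q_{2,\pm})$ on $\R^8$ has
signature $(4,4)$. It is negative at $\bar\Delta$ and at $\bar\Sigma$, and these
two vectors are $W$-orthogonal. They therefore lie in a four-dimensional
subspace $V$ on which $W$ is negative definite.

Let the first row of $H$ be $\bar\Delta/\langle\bar d,\bar\Delta\rangle^{1/2}$.
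Let the other three rows be $\eta>0$ times a basis of $V\cap\bar d^\perp$. The
rows form a basis of $V$, and \eqref{eq:fit} holds with $\alpha=1$. On
$V\setminus\{0\}$ we have $\Psi\le W<0$, which gives $({\rm L}_\kappa)$ and, by
\eqref{eq:regular}, $\mu_C>0$. As $\eta$ grows from $0$ to $\infty$, the constant
$L$ moves continuously from
$\|\bar\Delta\|^2/\langle\bar d,\bar\Delta\rangle$ to $\infty$. Choose $\eta$ with
$L=\omega$.

(iii) and (iv) Index the coordinates by $j=0,\dots,N$, with unit vectors $e_j$.
For $\epsilon\in(0,1)$, put
\[
 M_+=\epsilon I-\sum_{j=1}^Ne_{j-1}e_j^\top,\qquad
 M_-=I+\frac2N\sum_{j=1}^Ne_0e_j^\top,
\]
where the sums are omitted if $N=0$. Define
\[
 M=M_+\otimes\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}
  +M_-\otimes\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
This matrix is block triangular. Each diagonal block is a symmetric M-matrix with
eigenvalues $1$ and $\epsilon$, so $M$ is a P-matrix. For $H=[M,-I]$ we have
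$L=1+\max\{\|M_+\|,\|M_-\|\}^2$, and \eqref{eq:fit} becomes
\begin{equation}\label{eq:lcpfit}
 2u-s=\alpha M_-^\top(M_-u+v),\qquad
 2v-t=\alpha(M_-u+v),\qquad s=-M_+^\top t.
\end{equation}
Take $t=(1,\dots,1)$. Then $s_0=-\epsilon$ and $s_j=1-\epsilon$ for $j\ge1$. So
\eqref{eq:strict} holds as soon as all entries of $u$ and $v$ exceed $1$.

For (iii), take $N=0$, so that $L=2$. As $\epsilon\to0$, the solution of
\eqref{eq:lcpfit} tends to
\[
 u_0=\frac\omega{4(2-\omega)},\qquad v_0=u_0+\frac12.
\]
Both numbers exceed $1$ when $\omega>8/5$.

For (iv), let $N\to\infty$ and $\epsilon\to0$. Since $\|M_+\|\le1+\epsilon$ and
$1\le\|M_-\|\le1+2/\sqrt N$, we have $\alpha=\omega/L\to\omega/2$. We seek a
solution with $(u_j,v_j)=(u_1,v_1)$ for all $j\ge1$. Writing
$h=u_0+v_0+2u_1$, system \eqref{eq:lcpfit} reduces to
\begin{align*}
 2u_0+\epsilon&=\alpha h,&2v_0-1&=\alpha h,\\
 2u_1-1+\epsilon&=\alpha(u_1+v_1+2h/N),&2v_1-1&=\alpha(u_1+v_1).
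\end{align*}
The limiting system is block triangular and nonsingular, because $\omega<2$. Its
solution is
\[
 u_1=v_1=\frac1{2-\omega},\qquad
 u_0=\frac{\omega(1+4u_1)}{4(2-\omega)},\qquad v_0=u_0+\frac12.
\]
All four numbers exceed $1$ when $\omega>1$. By continuity, \eqref{eq:strict}
holds for large $N$ and small $\epsilon$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Theorems~\ref{thm:main} and~\ref{thm:sharp} give the exact limit on a constant
stepsize along a chain of classes that runs from linear systems to all systems
with $m\le n$ and $\mu_C>0$. The limit passes from the convex value $2/L$,
through $8/(5L)$ at monotonicity, to the nonconvex value $1/L$.

Several questions remain. The energy $E$ depends on $\alpha$, so our convergence
proof does not cover stepsizes that vary freely below $\omega_*/L$. We have not
treated the endpoint $\alpha L=\omega_*$, and we do not know whether the exponent
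$\nu=2$ is needed. Finally, for $0<\kappa<\infty$ our extremal examples use
general pairs $(P,Q)$. The threshold for the special form $[M,-I]$ might be
larger in that range, although it agrees with $\wL$ at both ends.

\end{document}
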